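# Generalization Bounds for All Bounded Causal Controllers under Gaussian Sensor Noise: From Sampled Disturbances to Lifetime Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural controllers for stable nonlinear systems are trained on finitely many disturbance samples, and the usual guarantees on their true cost degrade with the complexity of the controller. We show that this dependence can be removed. We consider known, incrementally stable plants with bounded control actions, bounded costs, and bounded independent disturbances of unknown law. The measurements also carry a Gaussian noise of known variance, either physical or injected. If the recorded disturbances are reshuffled in every simulation, the training cost is close to the true cost for all causal output-feedback controllers at once. For stationary disturbances and exponentially fading memory, $S$ recorded trajectories give an error of order $S^{-1/2}$, up to polylogarithmic factors in $S$ and the horizon. The constant can be exponential in the disturbance dimension. The rate is optimal, no distribution-free bound exists without the noise, and training on unshuffled trajectories can require exponentially many of them. For time-invariant plants with exponentially fading memory, a global minimizer of the shuffled cost built from $N$ samples, repeated periodically, is within $N^{-1/2+o(1)}$ of the optimal long-run average cost. This exponent is also optimal, and the result holds under decentralized information constraints.

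## 1 Introduction

Every stabilizing controller of an incrementally stable nonlinear plant is generated by a free stable operator (Desoer and Liu, 1982). Galimberti et al. (2025) turned this fact into a design method for output feedback. They realize the operator by a neural network and train it on a finite-horizon cost, averaged over recorded disturbance trajectories. Related schemes appear in Furieri et al. (2024) and Barbara et al. (2025). Stability then holds whatever the training returns, but performance does not.

Galimberti et al. (2025) leave two questions on performance open. The first asks for distribution-free bounds on the true cost of a trained output-feedback controller. The second asks how to optimize the cost over the whole operating life of the plant. They also argue that global optimality calls for operator classes that are as large as possible. This seems to conflict with the first goal, since a larger class fits its training set more easily.

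The standard bounds reflect this conflict. Those of Kearns et al. (2000) and Ng and Jordan (2000) grow with a combinatorial dimension of the policy class. The PAC-Bayesian bound of Boroujeni et al. (2024), for state feedback, contains a divergence from a prior over controller parameters.

Another approach estimates the law of the disturbances and optimizes against the estimate. Products of stagewise empirical laws are standard in multistage stochastic programming (Shapiro, 2011). Under partial observation, Kara and Yüksel (2020) prove consistency of empirical models without rates, and Lee et al. (2023) obtain rates for finite models whose hidden states are revealed in hindsight. For general processes, estimation in adapted Wasserstein distance has an exponent that vanishes as the horizon grows (Backhoff et al., 2022). Gaussian smoothing restores the square-root rate for static laws (Goldfeld et al., 2020) and for processes of fixed length (Larsson et al., 2025). In a feedback loop, however, the disturbance reaches the noisy sensor through nonlinear dynamics, and a controller that knows the data steers those dynamics.

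For long-run costs under partial observation, existing approximation results rely on conditions such as total-variation regularity of the transition kernel (Demirci et al., 2023) or a Doeblin condition in a finite model (Chatterjee et al., 2026). A plant disturbed only through its input generally has singular transition kernels and satisfies neither.

### 1.1 Contributions and outline

Section 2 states the model and shows that the usual training objective can overfit unless the number of trajectories is exponential in the horizon. It then introduces the shuffled objective, which uses the same data.

Section 3 contains the main result: under Assumptions 1 and 2, the shuffled objective approximates the true cost uniformly over all bounded causal controllers. With exponentially fading memory and a common disturbance law, the bound is polylogarithmic in the horizon and, for networks of bounded degree, in the number of subsystems. We also prove a lower bound that applies to every estimator.

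Section 4 treats time-invariant plants with exponentially fading memory. It shows that global minimization of the shuffled cost yields lifetime performance at the optimal statistical rate, up to a subpolynomial factor. No observability, filter stability or density of the input disturbance is assumed.

The proofs are collected in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $(x;y)$ for concatenation, and $\nu\phi=\int\phi\,d\nu$. For densities $p,p'$, the Hellinger distance is given by $\mathsf h(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}\le\chi^2$. The constants $C$ and $c$ may change from line to line and are absolute unless stated otherwise.

## 2 Closed-loop model and training objectives

### 2.1 System model

Consider $M$ subsystems over a horizon $T$; a single plant corresponds to $M=1$. A *site* is a pair $a=(i,t)$ with $1\le i\le M$ and $0\le t<T$. The closed loop is

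$$
y_a=G_a(u)+v_a+\xi_a,\qquad u_a=u^{\rm o}_a+d_a,\qquad u^{\rm o}_a=K_a(y),\tag{1}
$$

with $y_a\in\mathbb R^r$ and $u_a\in\mathbb R^m$. The plant $G$ is known and may be time-varying and non-Markovian. Each $G_{(i,t)}$ depends only on inputs at times before $t$.

A controller $K$ is *admissible* if each $K_{(i,t)}$ is a Borel function of the measurements at times up to $t$ and $|K_a|\le R$. We impose no continuity and no limit on memory. In particular, all centralized and distributed controllers of Galimberti et al. (2025) are admissible once their output is saturated.

Put $n=m+r$, $w_a=(d_a;v_a)$ and $s_a=(u_a;v_a)$.

**Assumption 1.** The $w_a$ are independent, with unknown laws $\mu_a$ and $|w_a|\le D$. The $\xi_a\sim\mathcal N(0,\sigma^2I_r)$ are independent of each other and of $w$, and $\sigma>0$ is known.

The term $\xi$ can be a known Gaussian part of the sensor noise. It can also be a dither that the controller adds to its own input, both in training and in operation.

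The cost is

$$
J(K)=\mathbb E\Big[F(y,u^{\rm o})+\frac1{MT}\sum_a c_a(s)\Big],\tag{2}
$$

where $F$ and the $c_a$ take values in $[0,1]$. The function $F$ is any Borel function of the measured trajectory, for instance a bounded temporal-logic loss. The stage costs $c_a$ may involve hidden states and applied inputs. We combine plant and stage costs in the map

$$
H_a(s)=\big(G_a(u)+v_a;\ \sigma c_a(s)\big)\in\mathbb R^{r+1}.
$$

**Assumption 2.** The map $H=(H_a)_a$ is $\Gamma$-Lipschitz for the Euclidean norms.

If $G$ has incremental $\ell_2$-gain $\gamma$ and $(c_a)_a$ has incremental $\ell_2$-gain $\beta$, one can take $\Gamma=1+\gamma+\sigma\beta$.

**Definition 1 (Locality).** For a site $b$, let $I_b$ consist of $b$ and of all sites $a$ such that $H_a$ depends on $s_b$. Let $\mathcal N_b=\{b':I_{b'}\cap I_b\ne\emptyset\}$. The locality of the model is $L=\max_b|\mathcal N_b|$.

One always has $L\le MT$. Suppose that $H$ has memory $\tau$ and that each subsystem has at most $q$ in-neighbors and $q$ out-neighbors, itself included. Then $L\le q^2(2\tau+1)$.

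### 2.2 Training on sampled disturbances

Given $S$ recorded trajectories of $w$, the usual objective $\widetilde J(K)$ averages the cost over those trajectories. We also average it exactly over $\xi$. Even so, a controller can recognize which recording is being replayed and anticipate the rest of it.

**Proposition 1.** *Let $M=m=r=R=1$, $G_0=0$, $G_t(u)=u_{t-1}$, $v=0$, $F=0$ and $c_t=\min\{1,u_t^2/4\}$. Let $d_t$ be uniform on $\{-1,1\}$, and put $\rho=(1+e^{-1/(2\sigma^2)})/2$. If $T\ge12$ and $ST\le\rho^{-T/4}$, there is an admissible controller $K$, built from the data, with $\mathbb E[J(K)-\widetilde J(K)]\ge1/4$.*

The proof is given in Appendix B. We therefore use the data differently.

**Definition 2 (Shuffled objective).** Partition the sites into *pools*, such that sites in one pool have the same disturbance law. For each pool, suppose that i.i.d. samples of that law are available. Let $N_a$ be the number of samples in the pool of $a$, and $\hat\mu_a$ their empirical law. The shuffled objective $\widehat J(K)$ is the cost (2) when the $w_a$ are drawn independently from the $\hat\mu_a$.

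To simulate $\widehat J$, one draws a stored sample at each site, with replacement, together with a fresh $\xi_a$. This can be repeated at every training step without new data. If the data are $S$ independent trajectories and there are $P$ pools, then

$$
\sum_a\frac1{N_a}=\frac PS.\tag{3}
$$

For a single plant with stationary disturbances, $P=1$.

## 3 Generalization bounds for all causal controllers

### 3.1 The case of general plants

For the analysis, we attach to each site a virtual measurement $z_a=\sigma c_a(s)+\xi'_a$, where the $\xi'_a\sim\mathcal N(0,\sigma^2)$ are independent of everything else. The controller does not see $z$. Let $\mathbb P_K$ and $\widehat{\mathbb P}_K$ be the laws of $Y=(y,z)$ under the true and the shuffled disturbances.

Let $k$ be such that each $\mu_a$ is concentrated on $k$ sets of diameter at most $\sigma/\Gamma$. One can always choose

$$
k\le(1+4\Gamma D/\sigma)^n .
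$$

For $\delta\in(0,1)$ and $N_{\max}=\max_aN_a$, define the logarithmic factor

$$
\varpi=\log\frac{2nkMTN_{\max}\,(1+\Gamma(R+D)/\sigma)}{\delta}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$ over the samples, every admissible controller $K$ satisfies*

$$
\tfrac14\,|J(K)-\widehat J(K)|\ \le\ \mathsf h(\mathbb P_K,\widehat{\mathbb P}_K)\ \le\ C\,L\,\sqrt{nk\varpi\sum_a\frac1{N_a}}.\tag{4}
$$

The proof is given in Appendix C.

No property of the controller other than $R$ appears in (4). The controller may therefore be chosen from the same data, by any algorithm and with a network of any size. The bound certifies whatever the training returns, and an $\varepsilon$-minimizer of $\widehat J$ over any class minimizes $J$ over that class up to $\varepsilon$ plus twice the uniform error.

By (3), the error is at most $CL\sqrt{nk\varpi P/S}$. For the example of Proposition 1, $L=3$, $k=2$ and $P=1$. Shuffling thus reduces the required number of trajectories from exponential to logarithmic in $T$. For an arbitrary incrementally stable plant with $M=P=1$, we have $L\le T$, so a number of trajectories of order $T^2$ suffices, up to logarithms.

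The reason is that, once the measured trajectory is fixed, the controller enters the likelihood only through the control values it applied. The likelihood ratio caused by changing one disturbance then depends on $O(nL)$ real numbers. Uniformity over all controllers reduces to uniformity over these numbers.

### 3.2 Plants with exponentially fading memory

Suppose that, for some $\lambda\in(0,1)$ and all $s,s'$,

$$
|H_{(i,t)}(s)-H_{(i,t)}(s')|\le\Gamma_0\sum_{j\in\mathcal N^-(i)}\ \sum_{t'\le t}\lambda^{t-t'}|s_{(j,t')}-s'_{(j,t')}|.\tag{5}
$$

Here $\mathcal N^-(i)$ is the set of in-neighbors of $i$, including $i$, and all in-degrees and out-degrees are at most $q$. For $M=1$, condition (5) holds whenever $x_{t+1}=f(x_t,u_t)$ is a contraction in $x$, is Lipschitz in $u$, and has Lipschitz output and cost maps.

**Corollary 1.** *Let Assumption 1 and (5) hold, and put $\Gamma=q\Gamma_0/(1-\lambda)$. With probability at least $1-\delta$, every admissible $K$ satisfies*

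$$
\tfrac14\,|J(K)-\widehat J(K)|\ \le\ \mathsf h(\mathbb P_K,\widehat{\mathbb P}_K)\ \le\ \frac{Cq^2}{1-\lambda}\sqrt{nk\varpi^3\sum_a\frac1{N_a}}.
$$

The proof is given in Appendix D. With one pool, the error is of order $S^{-1/2}$, up to polylogarithmic factors in $S$, $T$ and $M$. This is the order of the ordinary Monte Carlo error for a single fixed controller. The state dimension does not appear, and $k$ involves only the disturbance of one subsystem.

**Remark 1 (Unbounded disturbances).** Suppose that $\mathbb P(|w_a|>D)\le\eta$. We apply the results to the laws conditioned on $|w_a|\le D$. This adds $2MT\eta$ to the bound on $|J-\widehat J|$, and adds $\eta$ times the number of samples to the failure probability. For Gaussian $w_a$, $D$ can be taken of order $\sqrt{\log(MTS/\delta)}$, so $k$ stays polylogarithmic for fixed $n$.

**Remark 2 (Relation with existing results).** Coupling $\mu_a$ with $\hat\mu_a$ in Lemma A.1 gives the simpler bound $(\Gamma/\sigma)(\sum_aW_2(\mu_a,\hat\mu_a)^2)^{1/2}$, where $W_2$ is the Wasserstein distance. For a common law with a bounded density, this is at least of order $T^{1/2-1/n}S^{-1/n}$. It grows with $T$ when $n>2$, so it does not yield Corollary 1. Table 1 gives a broader comparison.

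*Table 1. Comparison with other works. The assumptions differ: in particular, the first two rows do not need Gaussian sensor noise.*

| | Output feedback | Continuous disturbances | Free of controller complexity | Rate |
|---|---|---|---|---|
| Kearns et al. (2000); Ng and Jordan (2000) | ✓ | ✓ | ✗ | $S^{-1/2}$ |
| Boroujeni et al. (2024) | ✗ | ✓ | ✗ | $S^{-1/2}$ |
| Kara and Yüksel (2020) | ✓ | ✓ | ✓ | none |
| Backhoff et al. (2022) | ✗ | ✓ | ✓ | exponent vanishes as $T$ grows |
| Lee et al. (2023), finite models | ✓ | ✗ | ✓ | $S^{-1/2}$, polynomial in $T$ |
| **Corollary 1, one pool** | ✓ | ✓ | ✓ | $S^{-1/2}$, polylogarithmic in $S$, $T$, $M$ |

### 3.3 Optimality of the bound

No other use of the data improves the dependence on $k$ and $S$, apart from logarithms.

**Proposition 2.** *Let $M=R=1$, $r=m$, $T\ge2$, $G_0=0$, $G_t(u)=u_{t-1}$, $v=0$, $c_t=0$ and $F=\min\{1,|u^{\rm o}_{T-1}|\}$. Let $\sigma\ge0$, let $k\ge64$ be even, and fix $k$ points of $\mathbb R^m$ at mutual distances greater than $20\sigma\sqrt m$. For every rule that turns $S$ trajectories into an estimate $J'$ of the function $J$, there is a common law for the $d_t$ on these points such that*

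$$
\sup_K|J(K)-J'(K)|\ge c\min\{1,\sqrt{k/S}\}
$$

*with probability at least $1/2$.*

The proof is given in Appendix E. For fixed $m$, a ball of radius $D$ contains a number of such points of order $(D/\sigma)^m$, so a constant that is exponential in the dimension cannot be avoided.

When $\sigma=0$, $k$ can be arbitrarily large within a fixed ball, and no distribution-free bound exists. In that case the controller of Proposition 2 learns $d_{t-1}$ exactly at time $t$. This is the measured-disturbance architecture of Galimberti et al. (2025). Exact disturbance measurements, which give stronger stability properties there, thus rule out a bound of the form (4).

## 4 From finite-horizon training to lifetime performance

We now take $M=1$ and $F=0$, and let the $w_t$ be i.i.d. with law $\mu$. The model is time-invariant: $H_t$ is a fixed function of $(s_t,s_{t-1},\dots)$, and (5) holds with $q=1$ for all bounded histories. The plant starts at rest, that is, $s_t=0$ for $t<0$.

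The controller may be subject to information constraints. Split $u^{\rm o}$ and $y$ into blocks, and fix delays $\theta_{ij}\in\{0,1,\dots,\infty\}$ and sets $U_i$ whose product lies in the ball of radius $R$. Let $\mathcal K$ be the class of controllers for which $u^{{\rm o},i}_t\in U_i$ is a Borel function of the $y^j_{t'}$ with $0\le t'\le t-\theta_{ij}$. This covers centralized, decentralized and delayed-sharing architectures. Define

$$
J_\infty(K)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c_t,\qquad J^\star=\inf_{K\in\mathcal K}J_\infty(K).
$$

For a controller $K$ of horizon $T$, let $K^{\rm rep}\in\mathcal K$ restart $K$ every $T$ steps. Only the memory of the controller is reset, not the plant.

**Theorem 2.** *In this setting, and under Assumption 1, let $N\ge2$ samples of $\mu$ be given and put $T=\lceil\sqrt N\rceil$. With probability at least $1-\delta$, for every $\varepsilon\ge0$ and every $\widehat K\in\mathcal K$ with $\widehat J(\widehat K)\le\inf_{\mathcal K}\widehat J+\varepsilon$,*

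$$
J_\infty(\widehat K^{\rm rep})-J^\star\ \le\ e^{C\sqrt{\log N}}\left(\varepsilon+\frac{\log^3(e/\delta)}{\sqrt N}\right).\tag{6}
$$

*The constant $C$ depends only on $n,\Gamma_0,\lambda,R,D$ and $\sigma$.*

The proof is given in Appendix F. The benchmark $J^\star$ includes controllers that know $\mu$ and have unbounded memory. The trained controller uses one initial condition and a finite horizon.

A direct use of Corollary 1 would leave an error of order $\sqrt{T/N}$, which is too large. The proof shows that the cost of a nearly optimal controller has small variance, so only the square of the Hellinger distance matters. The next result shows that the exponent $1/2$ is optimal.

**Proposition 3.** *There is a model of the above form such that, for every $N$ and every rule that turns $N$ samples into a controller $K\in\mathcal K$, some law $\mu$ gives $\mathbb E[J_\infty(K)-J^\star]\ge1/(16\sqrt N)$.*

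Finally, for centralized control, requiring $\ell_p$-stability does not change the rate. Let $\omega_t=y_t-G_t(u^{\rm o})$ be the internal-model residual.

**Proposition 4.** *Suppose in addition that control is centralized, that the value $0$ is an allowed control, and that $G(0)=0$. Modify $\widehat K^{\rm rep}$ by applying $u^{\rm o}_t=0$ whenever $|\omega_t|<\sigma/N$. The modified controller satisfies (6), with a larger $C$. Its closed-loop map $(v+\xi;d)\mapsto(y;u)$ has finite $\ell_p$-gain for every $p\in[1,\infty]$.*

Both propositions are proved in Appendix G.

## 5 Conclusions

Under independent bounded disturbances and Gaussian sensor noise, the size of a controller need not be limited in order to guarantee its out-of-sample cost. It suffices to reshuffle the recorded disturbances during training. For time-invariant plants with exponentially fading memory, the same objective leads to lifetime performance at a nearly optimal statistical rate.

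Several limitations remain. The plant model is assumed exact, and shuffling relies on independence of the disturbances. If the Gaussian noise is injected, the benchmark is the best controller that receives the dithered measurements. The constants have not been optimized, and we do not know whether the dependence on $L$ in Theorem 1 is sharp. Finally, Theorem 1 applies to any outcome of training, but Theorem 2 requires approximate global minimization, for which we give no efficient algorithm.

## References

Backhoff, J., Bartl, D., Beiglböck, M., Wiesel, J., 2022. Estimating processes in adapted Wasserstein distance. Annals of Applied Probability 32.

Barbara, N.H., Wang, R., Megretski, A., Manchester, I.R., 2025. React to surprises: Stable-by-design neural feedback control and the Youla-REN. arXiv:2506.01226.

Boroujeni, M.G., Galimberti, C.L., Krause, A., Ferrari-Trecate, G., 2024. A PAC-Bayesian framework for optimal control with stability guarantees. IEEE Conference on Decision and Control, 8237–8244.

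Chatterjee, K., Lurie, D., Saona, R., Ziliotto, B., 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

Cover, T.M., Thomas, J.A., 2006. Elements of Information Theory, 2nd ed. Wiley.

Demirci, Y.E., Kara, A.D., Yüksel, S., 2023. Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

Desoer, C.A., Liu, R.W., 1982. Global parametrization of feedback systems with nonlinear plants. Systems & Control Letters 1, 249–251.

Furieri, L., Galimberti, C.L., Ferrari-Trecate, G., 2024. Learning to boost the performance of stable nonlinear systems. IEEE Open Journal of Control Systems 3, 342–357.

Galimberti, C.L., Furieri, L., Ferrari-Trecate, G., 2025. Parametrizations of all stable closed-loop responses: From theory to neural network control design. Annual Reviews in Control 60, 101012. arXiv:2412.19280.

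Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y., 2020. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Transactions on Information Theory 66.

Janson, S., 2004. Large deviations for sums of partly dependent random variables. Random Structures & Algorithms 24.

Johansson, A., Öberg, A., 2003. Square summability of variations of g-functions and uniqueness of g-measures. Mathematical Research Letters 10, 587–601.

Kara, A.D., Yüksel, S., 2020. Robustness to incorrect system models in stochastic control. SIAM Journal on Control and Optimization 58.

Kearns, M., Mansour, Y., Ng, A.Y., 2000. Approximate planning in large POMDPs via reusable trajectories. Advances in Neural Information Processing Systems 12.

Larsson, M., Park, J., Wiesel, J., 2025. The fast rate of convergence of the smooth adapted Wasserstein distance. Preprint.

Lee, J.N., Agarwal, A., Dann, C., Zhang, T., 2023. Learning in POMDPs is sample-efficient with hindsight observability. International Conference on Machine Learning.

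Maurer, A., 2003. A bound on the deviation probability for sums of non-negative random variables. Journal of Inequalities in Pure and Applied Mathematics 4.

Ng, A.Y., Jordan, M.I., 2000. PEGASUS: A policy search method for large MDPs and POMDPs. Conference on Uncertainty in Artificial Intelligence.

Shapiro, A., 2011. Analysis of stochastic dual dynamic programming method. European Journal of Operational Research 209.

## A A Gaussian change of measure

Fix a controller $K$ and values $w$ of the disturbances. For a given $Y=(y,z)$, put $s_a(Y)=(K_a(y);0)+w_a$. Order the scalar entries of $Y$ by listing $y$ in time order and then $z$.

Each entry of $H(s(Y))$ is *predictable*: it depends only on the preceding entries of $Y$. Hence $Y$ has density

$$
p_w(Y)=\prod_a\varphi\big(Y_a-H_a(s(Y))\big),\tag{7}
$$

where $\varphi$ is the $\mathcal N(0,\sigma^2I_{r+1})$ density. Under $p_w$, the vector $\zeta=(Y-H(s(Y)))/\sigma$ is standard Gaussian. Adding a predictable term $\sigma\Delta(Y)$ to $H(s(Y))$ multiplies the density by

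$$
\mathcal E(\Delta)=\exp\big(\langle\zeta,\Delta\rangle-|\Delta|^2/2\big).
$$

We use the following standard estimates.

**Lemma A.1.** *Let $\Delta,\Delta'$ be predictable, with $|\Delta|,|\Delta'|\le\kappa$ for all $Y$. Then:*

1. *$\mathbb E\,\mathcal E(\Delta)=1$ and $\mathrm{KL}(p_w\|\mathcal E(\Delta)p_w)\le\kappa^2/2$.*
2. *$\mathbb E\,\mathcal E(\Delta)^{1+\alpha}\le e^{\alpha(1+\alpha)\kappa^2/2}$ for $\alpha\ge0$.*
3. *$\mathbb E[\mathcal E(\Delta)^8\mathcal E(\Delta')^{-6}]\le e^{101\kappa^2}$.*

*Proof.* Integrating one entry at a time gives $\mathbb E\,\mathcal E(\Delta)=1$ and $\mathbb E\langle\zeta,\Delta\rangle=0$, which proves 1. The other two claims follow from 1 and the identities

$$
\mathcal E(\Delta)^{1+\alpha}=\mathcal E((1+\alpha)\Delta)\,e^{\alpha(1+\alpha)|\Delta|^2/2},
$$

$$
\mathcal E(\Delta)^8\mathcal E(\Delta')^{-6}=\mathcal E(8\Delta-6\Delta')\,e^{|8\Delta-6\Delta'|^2/2-4|\Delta|^2+3|\Delta'|^2}.\qquad\square
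$$

## B Proof of Proposition 1

Put $\tau=\lceil T/4\rceil$. The controller applies zero before time $\tau$, so $y_{t+1}=d_t+\xi_{t+1}$ for $t<\tau$. It then selects the recording whose first $\tau$ entries are closest to $(y_1,\dots,y_\tau)$. From time $\tau$ on, it applies the negative of that recording.

Under the true law, $d_t$ is independent of $u^{\rm o}_t$. Therefore

$$
J(K)=\frac{\tau}{4T}+\frac{T-\tau}{2T}.
$$

Suppose now that one recording is replayed. Another recording that differs from it in $j$ of the first $\tau$ places is at least as close with probability at most $e^{-j/(2\sigma^2)}$. Averaged over the data, this equals $\rho^\tau$. The selection is thus wrong with probability at most $S\rho^\tau\le1/T$.

A correct selection gives zero cost from time $\tau$ on, so $\mathbb E\widetilde J(K)\le\tau/(4T)+1/T$. The expected gap is at least $3/8-3/(2T)\ge1/4$. $\square$

## C Proof of Theorem 1

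We first prove a deviation inequality; its lower-tail half is due to Maurer (2003). We then change the disturbance law at one site, and finally at all sites.

**Lemma C.1.** *Let $\hat\nu$ be the empirical law of $N'$ i.i.d. samples from $\nu$. For a bounded positive function $\phi$, put $V(\phi)=(\hat\nu+\nu)(\phi^4)/(\nu\phi)^2$. Then $(\hat\nu\phi+\nu\phi)^2\le3V(\phi)$ always holds. Moreover, for $x>0$, with probability at least $1-2e^{-x}$,*

$$
(\hat\nu\phi-\nu\phi)^2\le3x\,V(\phi)/N'.
$$

*Proof.* The first claim follows from Jensen's inequality and

$$
(\hat\nu\phi+\nu\phi)^2(\nu\phi)^2\le(\hat\nu\phi)^4+3(\nu\phi)^4 .
$$

For $z\ge0$, we have $e^{-z}\le1-z+z^2/2$ and $e^{z-z^2/2}\le1+z$. For fixed $\theta>0$, the exponential Markov inequality therefore gives each of the following with probability at least $1-e^{-x}$:

$$
\nu\phi-\hat\nu\phi\le\frac\theta2\,\nu(\phi^2)+\frac x{N'\theta},\qquad
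\hat\nu\phi-\nu\phi\le\frac\theta2\,\hat\nu(\phi^2)+\frac x{N'\theta}.
$$

Put $\beta=\sqrt{\nu(\phi^2)}$, $\alpha=\hat\nu(\phi^2)/\beta$ and $\theta=\sqrt{x/N'}/\beta$. The right-hand sides become $\sqrt{x/N'}$ times $3\beta/2$ and $\alpha/2+\beta$, respectively. Jensen's inequality gives $\alpha^2+\beta^2\le V(\phi)$, and the claim follows. $\square$

**Lemma C.2.** *With probability at least $1-\delta$, the following holds for every site $b$, every admissible $K$, and all values of the other disturbances with $|w_a|\le D$:*

$$
\mathrm{KL}\Big(\int p_w\,\hat\mu_b(dw_b)\,\Big\|\int p_w\,\mu_b(dw_b)\Big)\le\frac{CLnk\varpi}{N_b}.\tag{8}
$$

*Proof.* For each pool, fix at most $k$ disjoint Borel cells that carry its law, lie in the ball of radius $D$, and have diameter at most $\sigma/\Gamma$. Condition on the cell to which each sample belongs.

Fix a site $b$ and a cell containing $N'\ge1$ samples of its pool. These samples are i.i.d. from the conditional law $\nu$ on the cell. Let $\hat\nu$ be their empirical law, and fix a point $w^0$ of the cell.

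*Step 1: a finite-dimensional family.* The subvector $H_{I_b}$ depends only on the entries of $s$ indexed by $\mathcal N_b$. Also $I_b\subseteq\mathcal N_b$, so $|I_b|\le L$.

Let $e_b$ insert a vector at position $b$. For $\bar s\in\mathbb R^{n|\mathcal N_b|}$, $\bar\zeta\in\mathbb R^{(r+1)|I_b|}$ and $w'$ in the cell, define

$$
\Delta_{\bar s}(w')=\frac{H_{I_b}(\bar s+e_b(w'-w^0))-H_{I_b}(\bar s)}{\sigma},\qquad
\phi_{\bar\zeta,\bar s}(w')=e^{\langle\bar\zeta,\Delta_{\bar s}(w')\rangle-|\Delta_{\bar s}(w')|^2/2}.
$$

By Assumption 2, $|\Delta_{\bar s}(w')|\le1$. This family does not involve the controller.

Restrict the parameters to

$$
|\bar s|\le\sqrt L\,(R+D),\qquad|\bar\zeta|\le B:=N'\sqrt{nL}.
$$

Uniformly in $w'$, the function $\log\phi$ is $1$-Lipschitz in $\bar\zeta$ and $2(B+1)\Gamma/\sigma$-Lipschitz in $\bar s$. The parameters have dimension at most $2nL$. Hence there is a net of at most $e^{CnL\varpi}$ members such that every $\phi$ has a net member $\phi'$ with $|\log\phi-\log\phi'|\le1/\sqrt{N'}$ on the cell.

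Apply Lemma C.1 to each net member with $x=CnL\varpi\ge1$, and take a union bound over nets, cells and sites. For $C$ large enough, all these inequalities hold with probability at least $1-\delta/2$.

For $\phi$ and its net member $\phi'$, we have $|\phi-\phi'|\le2\phi/\sqrt{N'}$ and $V(\phi')\le e^6V(\phi)$. The two claims of Lemma C.1 then give

$$
(\hat\nu\phi-\nu\phi)^2\le Cx\,V(\phi)/N'\quad\text{for all restricted parameters.}\tag{9}
$$

*Step 2: one cell.* Work on this event, and fix $K$ and the other disturbances. Let $\mathbb E_0$ denote expectation under the density (7) with $w_b=w^0$.

Replacing $w^0$ by $w'$ multiplies this density by

$$
\Lambda(w')=\phi_{\zeta_{I_b},\,s_{\mathcal N_b}(Y)}(w').
$$

This has the form $\mathcal E(\Delta)$, with $\Delta$ predictable and $|\Delta|\le1$. Put $W=V(\Lambda)/\nu\Lambda$. By Jensen's inequality,

$$
W^2\le2\,(\hat\nu+\nu)(\Lambda^8)\ \nu(\Lambda^{-6}),
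$$

so Lemma A.1(3) gives $\mathbb E_0W^2\le C$.

The vector $s_{\mathcal N_b}(Y)$ always satisfies the restriction on $\bar s$. By Markov's inequality, $|\zeta_{I_b}|>B$ has probability at most $N'^{-2}$. We use (9) off this event, and the first claim of Lemma C.1 on it. The $\chi^2$-divergence between the laws of $Y$ under $w_b\sim\hat\nu$ and $w_b\sim\nu$ is then

$$
\mathbb E_0\frac{(\hat\nu\Lambda-\nu\Lambda)^2}{\nu\Lambda}\le\frac{Cx}{N'}\,\mathbb E_0W+\frac3{N'}\sqrt{\mathbb E_0W^2}\le\frac{Cx}{N'}.
$$

The same bound holds for their KL divergence.

*Step 3: all cells.* Let $\pi$ and $\hat\pi$ be the true and empirical cell probabilities of a pool with $N_b$ samples. The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives

$$
\mathbb P\big(\mathrm{KL}(\hat\pi\|\pi)>\eta\big)\le(N_b+1)^ke^{-N_b\eta}.
$$

With probability at least $1-\delta/2$, all pools therefore satisfy $\mathrm{KL}(\hat\pi\|\pi)\le Ck\varpi/N_b$.

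Revealing the cell of $w_b$ can only increase the divergence in (8). By the chain rule, that divergence is at most

$$
\mathrm{KL}(\hat\pi\|\pi)+\sum_{\text{occupied cells}}\frac{N'}{N_b}\cdot\frac{Cx}{N'}\le\frac{CLnk\varpi}{N_b}.\qquad\square
$$

*Proof of Theorem 1.* Work on the event of Lemma C.2, and denote the right-hand side of (8) by $\epsilon_b$. We use a coloring argument, as in Janson (2004).

Join two distinct sites if their sets $I_b$ intersect. This graph has degree at most $L-1$. The sites therefore split into at most $L$ classes, within each of which the sets $I_b$ are disjoint. We switch the laws from $\mu_b$ to $\hat\mu_b$ one class at a time.

Consider the switch of a class $\mathcal C$. The disturbances outside $\mathcal C$ have the same law before and after it. By joint convexity of KL, we may fix their values.

For fixed $Y$, the control values $K(y)$ are fixed as well. Since the sets $I_b$ are disjoint, (7) factors as

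$$
p_w(Y)=g(Y)\prod_{b\in\mathcal C}g_b(Y,w_b),
$$

where $g_b$ collects the factors indexed by $I_b$. The densities before and after the switch are

$$
p=g\prod_{b\in\mathcal C}\mu_bg_b,\qquad\hat p=g\prod_{b\in\mathcal C}\hat\mu_bg_b .
$$

Let $\hat p^{\,b}$ be obtained from $\hat p$ by returning only site $b$ to the law $\mu_b$. Then $\hat p/\hat p^{\,b}=\hat\mu_bg_b/\mu_bg_b$, and so

$$
\mathrm{KL}(\hat p\|p)=\sum_{b\in\mathcal C}\mathrm{KL}(\hat p\|\hat p^{\,b})\le\sum_{b\in\mathcal C}\epsilon_b.
$$

The inequality uses joint convexity over the remaining disturbances and Lemma C.2.

The triangle inequality for $\mathsf h$ and the Cauchy–Schwarz inequality now give

$$
\mathsf h(\mathbb P_K,\widehat{\mathbb P}_K)\le\sum_{\mathcal C}\Big(\sum_{b\in\mathcal C}\epsilon_b\Big)^{1/2}\le\Big(L\sum_b\epsilon_b\Big)^{1/2}.
$$

This is the second inequality in (4).

For the first inequality, $F(y,K(y))$ is a function of $Y$ with values in $[0,1]$, so its two expectations differ by at most $\mathsf h$. The variable

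$$
Z=\frac1{\sigma MT}\sum_az_a-\frac12
$$

has mean equal to the expected average stage cost minus $1/2$. Its second moment is at most $5/4$ under both laws. Hence

$$
|\mathbb EZ-\widehat{\mathbb E}Z|\le\mathsf h\sqrt{2(\mathbb EZ^2+\widehat{\mathbb E}Z^2)}\le3\mathsf h.\qquad\square
$$

## D Proof of Corollary 1

Put $\tau=\lceil\varpi/(1-\lambda)\rceil$. Define $H^\tau_{(i,t)}$ by evaluating $H_{(i,t)}$ after setting to zero all entries at times before $t-\tau$.

The coefficients in (5) have row and column sums at most $\Gamma$. By the Schur test, $H$ and $H^\tau$ are both $\Gamma$-Lipschitz. The locality of $H^\tau$ is at most $q^2(2\tau+1)\le Cq^2\varpi/(1-\lambda)$.

Whenever all $|s_a|\le R+D$, we have

$$
\frac{|H(s)-H^\tau(s)|}{\sigma}\le\frac{\sqrt{MT}\,\Gamma(R+D)\,\lambda^\tau}{\sigma}\le\frac1{N_{\max}},
$$

because $\lambda^\tau\le e^{-\varpi}$. By Lemma A.1(1), truncation changes each of $\mathbb P_K$ and $\widehat{\mathbb P}_K$ by at most $1/N_{\max}$ in Hellinger distance. Apply Theorem 1 to $H^\tau$ and use the triangle inequality. The bound on $|J-\widehat J|$ follows as in the last step of Appendix C. $\square$

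## E Proof of Proposition 2

Group the points into $k/2$ pairs, and put

$$
\alpha=\frac1{20}\sqrt{\frac{\min\{k,S\}}{ST}}.
$$

For $\iota\in\{-1,1\}^{k/2}$, let $\mu_\iota$ give masses $(1\pm\alpha\iota_j)/k$ to the two points of pair $j$.

By the Gilbert–Varshamov bound, there are at least $e^{k/16}$ vectors $\iota$ at mutual Hamming distance at least $k/8$. Any two of the laws have KL divergence at most $8\alpha^2$, so the corresponding data sets have divergence at most $8ST\alpha^2\le k/50$. By Fano's inequality, every rule for identifying $\iota$ fails, for some $\iota$, with probability at least

$$
1-\frac{k/50+\log2}{k/16}\ge\frac12.
$$

It remains to show that any two of these laws are separated by some controller. Let $A$ be the set of points where $\mu_\iota>\mu_{\iota'}$. Then $k/8\le|A|\le k/2$ and $\mu_\iota(A)-\mu_{\iota'}(A)\ge\alpha/4$.

Apply zero control up to time $T-2$. Rounding $y_{t+1}$ to the nearest point recovers $d_t$ with probability at least $0.99$, by Markov's inequality. The indicators that the rounded points lie in $A$ are $T-1$ independent Bernoulli variables. Their parameters under the two laws lie in $[0.1,0.6]$ and differ by at least $\alpha/5$.

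A threshold test on their sum has acceptance probabilities that differ by at least $c\min\{1,\alpha\sqrt T\}$. This follows by integrating

$$
\frac{d}{dp}\,\mathbb P(\mathrm{Bin}(T-1,p)\ge j)=(T-1)\,\mathbb P(\mathrm{Bin}(T-2,p)=j-1),
$$

with $j-1$ a mode at the smaller parameter. By Stirling's formula, the right-hand side is at least $c\sqrt T$ on an interval of length $c/\sqrt T$.

Let the controller output a unit vector at time $T-1$ if the test accepts, and zero otherwise. Its cost is the acceptance probability. An estimate $J'$ with uniform error below half of this separation would identify $\iota$. Since $\alpha\sqrt T=\min\{1,\sqrt{k/S}\}/20$, the claim follows. $\square$

## F Proof of Theorem 2

In this appendix, constants may depend on $n,\Gamma_0,\lambda,R,D$ and $\sigma$, but not on the disturbance law.

Let $x=(s_{-1},s_{-2},\dots)$ range over histories with entries of norm at most $R+D$. Let $V_T(x,K)$ be the expected total cost over $T$ steps from $x$, and put

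$$
A_T=\inf_{x,\,K\in\mathcal K}V_T(x,K),\qquad A_0=0.
$$

Let $\mathcal F_t$ be generated by the $w_{t'}$ and $\xi_{t'}$ with $t'<t$. Given $\mathcal F_t$, the history is fixed and the continuation of $K$ belongs to $\mathcal K$. Therefore

$$
\mathbb E\Big[\sum_{t'=t}^{t+j-1}c_{t'}\,\Big|\,\mathcal F_t\Big]\ge A_j.\tag{10}
$$

Also, $A_{T-t}\le A_T\le A_{T-t}+t$ for $0\le t\le T$.

The next lemma shows that a controller that is nearly optimal from one history is nearly optimal from all of them. The use of absolute continuity between different pasts goes back to work on uncontrolled chains, notably Johansson and Öberg (2003).

**Lemma F.1.** *With $\Theta_T=e^{C\sqrt{\log2T}}$, all $x$, $x'$ and $K\in\mathcal K$ satisfy*

$$
V_T(x',K)-A_T\le\Theta_T\,\big(V_T(x,K)-A_T+1\big).
$$

*Proof.* Regard both experiments as laws of $(w,y)$. For given $(w,y)$, the inputs from time $0$ on are the same in both. By (5), the output means and the stage costs at time $t$ differ by at most $C\lambda^t$.

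Let $\mathbb E$ refer to the experiment started at $x$, and let $\Lambda_t$ be the likelihood ratio of the other experiment on $\mathcal F_t$. It has the form $\mathcal E(\Delta)$ with $|\Delta|\le\kappa$, where $\kappa$ is independent of $t$. Thus

$$
V_T(x',K)\le C+\mathbb E\Big[\Lambda_T\sum_{t<T}c_t\Big].
$$

Applying Lemma A.1(2) conditionally on $\mathcal F_\tau$ gives $\mathbb E|\Lambda_T-\Lambda_\tau|\le C\lambda^\tau$. Choose an integer $\tau\le C\log2T$ for which this is at most $1/T$. If $\tau\ge T$, the lemma is trivial. Otherwise put

$$
X=\mathbb E\Big[\sum_{t=\tau}^{T-1}c_t\,\Big|\,\mathcal F_\tau\Big]-A_{T-\tau}.
$$

By (10), $0\le X\le T$. Moreover, $\mathbb EX\le V_T(x,K)-A_T+\tau$. Since $\mathbb E\Lambda_\tau=1$,

$$
V_T(x',K)\le C+\tau+1+A_T+\mathbb E[\Lambda_\tau X].
$$

Take $\alpha=\sqrt{\log2T}$ and $\Theta'=e^{\alpha+(1+\alpha)\kappa^2/2}$. By Lemma A.1(2),

$$
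\mathbb E[\Lambda_\tau\mathbf 1_{\Lambda_\tau>\Theta'}]\le\Theta'^{-\alpha}\,\mathbb E\Lambda_\tau^{1+\alpha}\le e^{-\alpha^2}\le1/T.
$$

Hence $\mathbb E[\Lambda_\tau X]\le\Theta'\,\mathbb EX+1$. Absorbing $\tau$ and $\Theta'$ into $\Theta_T$ completes the proof. $\square$

Put $B=2\Theta_T$. Applying (10) block by block gives $A_T\le TJ^\star$. Conditioning at the start of each block gives

$$
J_\infty(K^{\rm rep})\le\sup_xV_T(x,K)/T.\tag{11}
$$

Apply Lemma F.1 to a pair $(x,K)$ whose cost is within $1$ of $A_T$. We obtain $K_1\in\mathcal K$ with

$$
\sup_xV_T(x,K_1)\le A_T+B\le TJ^\star+B.\tag{12}
$$

Applying (11) and (12) at each horizon $t\le T$ shows that

$$
tJ^\star-B\le A_t\le tJ^\star\qquad(0\le t\le T).\tag{13}
$$

These facts hold for every disturbance law supported in the ball of radius $D$, including $\hat\mu$.

**Lemma F.2.** *Consider two such laws, indexed by $1$ and $2$. Suppose that, under $K\in\mathcal K$ and from rest, the two laws of $Y$ are within Hellinger distance $\mathsf h$. If $V^1_T(0,K)\le TJ_1^\star+b$ with $b\ge0$, then*

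$$
V^2_T(0,K)\le V^1_T(0,K)+C(T\mathsf h^2+b+B).
$$

*Proof.* Under law $1$, put $e_t=c_t-J_1^\star$ and $r_t=\mathbb E_1[\sum_{t'=t}^{T-1}e_{t'}\mid\mathcal F_t]$.

By (10) and (13), $r_t\ge-B$ and $\mathbb E_1\sum_{t'<t}e_{t'}\ge-B$. The second inequality gives $\mathbb E_1r_t\le b+B$. Together they give $\mathbb E_1|r_t|\le b+3B$. Since $|e_t|\le1$ and $e_t$ is $\mathcal F_{t+1}$-measurable,

$$
\mathbb E_1\Big(\sum_{t<T}e_t\Big)^2=\sum_{t<T}\mathbb E_1\big[e_t^2+2e_tr_{t+1}\big]\le T(1+2b+6B).
$$

Let $Z=(\sigma T)^{-1}\sum_tz_t-J_1^\star$. Under either law, $Z$ is the sum of $T^{-1}\sum_te_t\in[-1,1]$ and an independent $\mathcal N(0,1/T)$ variable. Let $\bar Z$ be $Z$ clipped to $[-2,2]$. Since $(|z|-1)_+\le z^2/4$, clipping changes either mean by at most $1/(4T)$. Also,

$$
\mathbb E_1\bar Z^2\le(2+2b+6B)/T.
$$

The two densities satisfy

$$
p_2-p_1=2\sqrt{p_1}\,(\sqrt{p_2}-\sqrt{p_1})+(\sqrt{p_2}-\sqrt{p_1})^2 .
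$$

It follows that

$$
|\mathbb E_2\bar Z-\mathbb E_1\bar Z|\le2\mathsf h\sqrt{\mathbb E_1\bar Z^2}+2\mathsf h^2\le3\mathsf h^2+\mathbb E_1\bar Z^2.
$$

Multiplying by $T$ proves the lemma. $\square$

*Proof of Theorem 2.* By Corollary 1, with probability at least $1-\delta$, all controllers satisfy

$$
\mathsf h(\mathbb P_K,\widehat{\mathbb P}_K)^2\le\mathsf h^2:=C\,(T/N)\log^3(N/\delta).
$$

Hats denote quantities computed under $\hat\mu$.

First apply Lemma F.2 to the controller $K_1$ of (12), passing from $\mu$ to $\hat\mu$ with $b=B$. By the near-optimality of $\widehat K$,

$$
\widehat V_T(0,\widehat K)\le\widehat V_T(0,K_1)+\varepsilon T\le TJ^\star+C(T\mathsf h^2+B)+\varepsilon T.
$$

Next, (12) for $\hat\mu$ gives $\widehat V_T(0,\widehat K)\le T\widehat J^\star+B+\varepsilon T$. Apply Lemma F.2 to $\widehat K$, passing from $\hat\mu$ to $\mu$ with $b=B+\varepsilon T$. Combined with the previous display, this gives

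$$
V_T(0,\widehat K)\le TJ^\star+C(T\mathsf h^2+B+\varepsilon T).
$$

Lemma F.1 and (13) now yield

$$
\sup_x\frac{V_T(x,\widehat K)}T-J^\star\le C\,\Theta_T\Big(\mathsf h^2+\frac{\Theta_T}T+\varepsilon\Big).\tag{14}
$$

With $T=\lceil\sqrt N\rceil$, (11) and (14) give (6). $\square$

## G Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Take $G=0$, $v=0$, scalar controls in $[-1,1]$, and $c_t=\max\{0,1-u_t^2/4\}$. Let $d_t\in\{-1,1\}$ have mean $\pm\alpha$, where $\alpha=1/(4\sqrt N)$. Then

$$
\mathbb Ec_t=\frac34-\frac14\,\mathbb E(u_t^{\rm o})^2\mp\frac\alpha2\,\mathbb Eu^{\rm o}_t,
$$

so $J^\star=(1-\alpha)/2$ for either sign.

The measurements carry no information on $d$. Any fixed controller therefore produces the same control law under both signs, and its two excess costs sum to at least $\alpha$.

The two data sets have KL divergence at most $1/6$, and hence total variation distance at most $1/2$. The two expected excess costs thus sum to at least $\alpha/2$, and one of them is at least $\alpha/4$. $\square$

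*Proof of Proposition 4.* Put $\eta=\sigma/N$. Conditionally on $\mathcal F_t$ and $w_t$, the residual $\omega_t$ is Gaussian with covariance $\sigma^2I_r$. Hence $|\omega_t|<\eta$ has conditional probability at most $\eta/\sigma=1/N$.

Within one block, and from any history, the original and modified controllers therefore agree except with probability at most $T/N$. This adds at most $T/N\le2/\sqrt N$ to the bound (14), so (6) still holds.

By (5) and Young's inequality, $G$ has incremental $\ell_p$-gain at most $\gamma=\Gamma_0/(1-\lambda)$ for every $p$. Since

$$
\omega=v+\xi+G(u^{\rm o}+d)-G(u^{\rm o}),
$$

on every finite horizon we have

$$
\|\omega\|_p\le\|v+\xi\|_p+\gamma\|d\|_p .
$$

By construction, $|u^{\rm o}_t|\le(R/\eta)|\omega_t|$. Thus $u=u^{\rm o}+d$ has finite gain from $(v+\xi;d)$. Because $G(0)=0$, so does $y=G(u)+v+\xi$. $\square$
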